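# Meta-Safe Reinforcement Learning without Inexactness: Linear and Quadratic Regimes in Task-Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

In meta-safe reinforcement learning, a learner solves $T$ constrained Markov decision processes in sequence, with a budget $M$ for each. Khattar et al. (2023) bound the task-averaged optimality gap and constraint violation by $M^{-1/2}(\hat D^2+\mathcal E_T/T+T^{-1/2})^{1/2}$, where $\hat D$ is an empirical task-similarity and $\mathcal E_T$ is an accumulated estimation error. We prove a bound in terms of the true task-similarity $D^*$, with no such error term, using $M$ samples per state-action pair. With $S$ states, and for a fixed discount factor and number of constraints, the bound is $\tilde O((D^*+\sqrt{S/T})/\sqrt M)$. When tasks are numerous it improves to $\tilde O(D^{*2}/\sqrt M)$. Lower bounds show that the linear rate is optimal for few tasks and the quadratic rate is optimal for many. The meta-learner takes exponential time, and no polynomial-time learner attains its guarantee unless noisy parities can be learned efficiently. We also give a polynomial-time version that improves the earlier bound in its own parameters.

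## 1 Introduction

Meta-safe reinforcement learning (Meta-SRL) uses experience from earlier constrained Markov decision processes (CMDPs) to solve later ones more accurately. Khattar et al. (2023) introduced the CMDP-within-online framework for this problem. They run CRPO (Xu et al., 2021) for $M$ steps in each task and learn its initialization online. Their main result, Theorem 3.2, bounds the task-averaged optimality gap (TAOG) and constraint violation (TACV) by
$$
O\left(\frac1{\sqrt M}\sqrt{\hat D^{2}+\frac{\mathcal E_T}{T}+\frac1{\sqrt T}}\right).\tag{1}
$$
To our knowledge, this is still the best established similarity-dependent bound for an arbitrary sequence of CMDPs.

Two obstacles stand in the way of improving it. First, optimal policies are never observed. Replacing them by estimates creates the inexactness $\mathcal E_T/T$, which need not decrease with $T$, and whose decay in $M$ is known only through an unspecified Kurdyka–Łojasiewicz function. Second, with step size $\alpha$, the within-task bound has the form $\mathrm{KL}/(\alpha M)+\alpha$. Tuning $\alpha$ therefore gives only the square root of the divergence.

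We overcome both obstacles. Let $D\le1$ be an upper bound on the true task-similarity. Suppressing the discount factor and the number of constraints, we obtain the following results.

1. **True task-similarity and a quadratic rate:** TAOG and TACV are at most
$$
\tilde O\left(\frac1{\sqrt M}\Big[D^2+D\min\big\{1,(SM/T)^{1/4}\big\}+\sqrt{S/T}\Big]\right)
$$
(Theorem 3.1). We need no definability assumption, no lower bound on action probabilities and no Slater condition.

2. **Lower bounds:** Every learner incurs, up to a constant, the same expression with $D^2M/T$ in place of $SM/T$ (Theorem 3.2). Up to logarithms, this determines the minimax rate for $S\le T\le D^2M$ and for $T\ge SM/D^4$.

3. **Computation and dynamic environments:** A polynomial-time learner attains the upper bound with $D^2$ replaced by the quantity under the square root in (1) (Theorem 3.3). Under a standard hardness assumption, some loss of this kind is necessary (Proposition 2). The main bound also extends to drifting comparators (Corollary 1).

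The upper bound rests on a randomized comparison of two proposed actions. The comparison is linear in the sampling noise, which removes the additive term $\alpha$. The lower bound uses tasks whose Lagrange multipliers form a martingale, so that the learner gains nothing by moving constraint violation between tasks. Related work is discussed in Appendix A.

## 2 CMDP-within-online framework

### 2.1 CMDP and the sampling model

**Model.** The tasks share $S$ states, $A\ge2$ actions and a discount factor $\gamma$. Put $H=1/(1-\gamma)$. Task $t$ has an initial distribution $\rho_t$, a kernel $P_t$, a reward $c_{t,0}$ and costs $c_{t,1},\dots,c_{t,p}$. Rewards and costs lie in $[0,1]$. With $J_{t,i}(\pi)$ the expected discounted sum of $c_{t,i}$, the task is
$$
\max_\pi J_{t,0}(\pi)\quad\text{subject to}\quad J_{t,i}(\pi)\le d_{t,i},\qquad i=1,\dots,p.
$$
We assume feasibility and, without loss of generality, $d_{t,i}\in[0,H]$. A stationary optimal policy $\pi_t^*$ then exists (Altman, 1999). Its normalized discounted state distribution is $\nu_t^*$.

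**Data.** In task $t$ the learner is told the thresholds. It receives $M$ independent draws from $\rho_t$, and $M$ independent draws of the reward, costs and next state at each state-action pair. It returns a random, possibly time-dependent policy $\hat\pi_t$.

**Notation.** Throughout,
$$
\delta=\frac1{3(p+1)MT},\qquad L=\lceil H\ln(1/\delta)\rceil .
$$
Truncating a value after $L$ stages lowers it by at most $\gamma^LH\le\delta H$. We write $J^L_{t,i}$ for truncated values. The symbol $\tilde O$ hides absolute constants and powers of $\ln(2AH/\delta)$.

### 2.2 Meta-SRL problem setup

The task sequence is arbitrary and fixed in advance. We use the criteria of Khattar et al. (2023).

**Definition 1.** The TAOG and the TACVs are
$$
\bar R_0=\frac1T\sum_{t=1}^T\big(J_{t,0}(\pi_t^*)-\mathbb EJ_{t,0}(\hat\pi_t)\big),\qquad
\bar R_i=\frac1T\sum_{t=1}^T\big(\mathbb EJ_{t,i}(\hat\pi_t)-d_{t,i}\big).
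$$

### 2.3 Task-similarity

For a stationary policy $\phi$, let $F_t(\phi)=\mathbb E_{s\sim\nu_t^*}\mathrm{KL}(\pi_t^*(\cdot|s)\,\|\,\phi(\cdot|s))$. The **task-similarity** is given by
$$
D^{*2}=\min_\phi\frac1T\sum_tF_t(\phi).
$$
If optimal policies are not unique, our upper bounds hold for the most favorable choice. In our hard instances all choices give the same $D^*$.

Let $\hat F_t$ be defined like $F_t$, using estimates of the policy $\pi_t^*$ and the distribution $\nu_t^*$ formed after task $t$. Let $X_\varrho$ be the set of stationary policies whose action probabilities are all at least $\varrho\in(0,1/A]$. The **empirical task-similarity** and the **inexactness** in (1) are
$$
\hat D^2=\min_{\phi\in X_\varrho}\frac1T\sum_t\hat F_t(\phi),\qquad
\mathcal E_T=\sum_t\sup_{X_\varrho}|F_t-\hat F_t|.
$$
These definitions give $D^{*2}\le\hat D^2+\mathcal E_T/T$. Hence (1) is at least of order $(D^*+T^{-1/4})/\sqrt M$.

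The proof of (1) lets $M$ count calls to an exact critic, which returns all action-value functions and all values $J_{t,i}$ of a given stationary policy. We first show that under this access the dependence on similarity can be removed altogether.

**Proposition 1 (Exact critic).** With $M\ge L+1$ exact critic calls per task, a polynomial-time learner returning stationary policies achieves $\max_{0\le i\le p}\bar R_i\le\tilde O(H^2/\sqrt{MT})$ on every task sequence.

Similarity thus matters when values must be estimated. From now on the learner has only the samples of Section 2.1.

## 3 Provable guarantees from sampled data

Assume $M\ge3L^2$. Each task is divided into $K$ rounds, where $1\le K\le m$ and
$$
m=\Big\lfloor\frac M{3L^2}\Big\rfloor,\quad \iota=(p+3)\ln\frac1\delta+\ln(4AH),\quad \tau=H\sqrt{\frac\iota m},\quad \beta=6\tau\sqrt K,\quad N=KT .
$$

### 3.1 Within-task adaptation

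**Prices.** A price is an element of $W=\{w\in(\delta\mathbb Z\cap[0,\frac12])^{p+1}:\|w\|_1\le1\}$. It defines the reward $w_0c_{t,0}-\sum_{i\ge1}w_ic_{t,i}$. For a Markov policy $\pi=(\pi_0,\dots,\pi_{L-1})$, let $J_t^w(\pi)$ be the truncated value of this reward, and let $Q_l^w(s,a;\pi)$ be its action value from stage $l$. After stage $L-1$, our policies play a fixed action.

**Scenarios.** A scenario $\omega$ consists of an initial state and one independent draw at each state-action pair for each stage $l<L$. Evaluating $\pi$ in this deterministic system gives estimates $Q^w_l(s,a;\pi,\omega)$ and $J^L_{t,i}(\pi;\omega)$. They are unbiased when $\pi$ is independent of $\omega$. For fixed $w$, all priced values and their estimates lie in one interval of length $H$. The action values at stage $l$ depend only on $\pi_{l+1},\dots,\pi_{L-1}$.

Each task uses a *pilot batch* of $m$ scenarios for each stage. Each round uses a fresh *comparison batch* of $\lfloor m/K\rfloor$ scenarios for each stage, and one evaluation scenario. This takes at most $3L^2m\le M$ draws per pair.

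**Initializations.** An initialization is a *table* $f$ that assigns an ordered pair of actions to each $(l,s)$. We write $f\sim\phi$ when its $2SL$ entries are independent and those at state $s$ have law $\phi(\cdot|s)$.

> **Procedure ADAPT$(f,w)$.** For $l=L-1,\dots,0$ and every state $s$:
>
> 1. Average $Q^w_l(s,\cdot\,;\pi,\omega)$ over the stage-$l$ pilot batch to get $\bar Q$, and over the stage-$l$ comparison batch to get $\tilde Q$.
> 2. Let $a^\circ$ be the first maximizer of $\bar Q$. Set $\chi(a)=a$ if $\bar Q(a)\ge\bar Q(a^\circ)-2\tau$, and $\chi(a)=a^\circ$ otherwise.
> 3. With $(a,b)=f(l,s)$, let $z$ be $(\tilde Q(\chi(a))-\tilde Q(\chi(b)))/\beta$ clipped to $[-1,1]$.
> 4. Let $\pi_l(\cdot|s)$ play $\chi(a)$ with probability $(1+z)/2$, and $\chi(b)$ otherwise.

**Lemma 1 (Within-task bound).** Fix a task $t$ and a stationary policy $\phi$. Define
$$
h_t(\phi)^2=\mathbb E_{s\sim\nu_t^*}\sum_a\Big(\sqrt{\pi_t^*(a|s)}-\sqrt{\phi(a|s)}\Big)^2,\qquad
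U_t(\phi)=10H\tau\min\{h_t(\phi),\sqrt K\,h_t(\phi)^2\}.
$$
There is a function $Z_t\ge0$ of the pilot batches, with $\mathbb EZ_t\le\delta^2H$, such that for all $w\in W$,
$$
J_t^w(\pi_t^*)-\mathbb E\big[J_t^w(\mathrm{ADAPT}(f,w))\,\big|\,\text{pilot}\big]\le U_t(\phi)+Z_t .
$$
The conditional expectation is over $f\sim\phi$ and the comparison batches.

The standard comparison of Hellinger distance with relative entropy gives $h_t(\phi)^2\le\min\{F_t(\phi),2\}$. For $K=1$, the bound is therefore of order $F_t(\phi)/\sqrt M$.

### 3.2 Task-averaged regret in terms of the true task-similarity

We write Hedge$(C,b)$ for exponential weights on gains with rate $\sqrt{8C/N}/b$. Its prior is uniform unless stated otherwise.

**Price scheme with budget $B$.** Round $k$ produces observed violations $g_{k,1},\dots,g_{k,p}$, and we set $g_{k,0}=0$. Rounds are grouped into epochs $j=0,1,\dots$, regardless of task boundaries. In epoch $j$, a fresh copy of Hedge$(\ln(p+1),2H)$ with gains $g_{k,i}$ chooses a distribution $q_k$ on $\{0,\dots,p\}$. The price $w_k$ is
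$$
\tfrac12\,(2^{-j},q_{k,1},\dots,q_{k,p}),
$$
with each coordinate rounded down to a multiple of $\delta$. The epoch ends as soon as its sum of $g_{k,i}$ reaches $2B$ for some $i$.

Given $D\ge0$, take $K=m$ if $T\le Sm$ or $D=0$. Otherwise take $K=\min\{m,\lceil D^{-2}\sqrt{Sm/T}\rceil\}$. Set
$$
\Gamma=SL\ln(eAT),\qquad B=20NH\tau\min\{D,\sqrt KD^2\}+12H\sqrt{N\Gamma}.\tag{2}
$$

> **Algorithm 1.** At the start of each task $t$, draw its pilot batches. In each round $k$ of the task:
>
> 1. Obtain $w_k$ from the price scheme. Obtain a distribution $\mu_k$ on tables from Hedge$(2\Gamma,H)$, restarted in every epoch.
> 2. Draw comparison batches and compute $\pi_{k,f}=\mathrm{ADAPT}(f,w_k)$ for every table $f$.
> 3. Draw an evaluation scenario $\omega_k$. Give table $f$ the gain $y_k(f)=J_t^{w_k}(\pi_{k,f};\omega_k)$.
> 4. Report $g_{k,i}=\sum_f\mu_k(f)J^L_{t,i}(\pi_{k,f};\omega_k)-d_{t,i}$ for $i\ge1$.
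>
> Return $\hat\pi_t=\pi_{k,f}$, where $k$ is a uniformly random round of task $t$ and $f\sim\mu_k$.

**Theorem 3.1 (Main result).** Let $M\ge3L^2$. On every task sequence with $\min\{D^*,\sqrt2\}\le D$, Algorithm 1 satisfies
$$
\max_{0\le i\le p}\bar R_i\le\tilde O\left(H^3\sqrt{\frac{p+1}M}\left[D^2+D\min\Big\{1,\Big(\frac{SM}T\Big)^{1/4}\Big\}+\sqrt{\frac ST}\right]\right).\tag{3}
$$

**Remark 1.** Take $D=\min\{D^*,\sqrt2\}$. The bracket is always $O(D^*+\sqrt{S/T})$. Relative to (1), the inexactness disappears and $T^{-1/4}$ becomes $T^{-1/2}$. For $T\ge SM/D^4$ the bracket is $O(D^{*2})$. This also improves the idealized Lemma 1 of Khattar et al., in which $\pi_t^*$ and $\nu_t^*$ are revealed after each task.

The constant in (1) contains $H^{3/2}\sqrt{SA}$ where (3) has $H^3\sqrt{p+1}$, so we lose in the horizon and in $p$, and gain in $S$ and $A$. Algorithm 1 needs $D$ as an input, just as the step size behind (1) needs $\hat D$ and $\mathcal E_T$.

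### 3.3 Lower bounds

**Theorem 3.2.** There is an absolute constant $c>0$ with the following property. Let $\gamma\ge\frac12$, $p\ge1$, $4\le S\le T$, $M\ge1$ and $D\in[0,1]$. For every learner there is a task sequence with $D^*\le D$ on which
$$
\max\{\bar R_0,\bar R_1\}\ge\frac c{\sqrt M}\left[D^2+D\min\Big\{1,\Big(\frac{D^2M}T\Big)^{1/4}\Big\}+\sqrt{\frac ST}\right].
$$

For fixed $\gamma$ and $p$, and under the hypotheses of both theorems, we obtain the following minimax rates up to logarithms.

| Regime | Minimax rate |
|---|---|
| $T\le\max\{D^2M,\ S/D^2\}$ | $(D+\sqrt{S/T})/\sqrt M$ |
| $T\ge SM/D^4$ | $D^2/\sqrt M$ |

Between these regimes, the two brackets differ by a factor of at most $(S/D^2)^{1/4}$.

### 3.4 Polynomial-time meta-learning

The weights on tables can be replaced by the meta-learner of Khattar et al. Choose $\phi_t\in X_\varrho$ by projected online gradient descent on $\hat F_1,\dots,\hat F_{t-1}$, with step size $\varrho\sqrt{2S/T}$. In each round of task $t$, draw one table $f_k\sim\phi_t$ and let $\mu_k$ be the point mass at $f_k$. Given the estimates $\hat F_t$, this variant runs in polynomial time.

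**Theorem 3.3.** Let $M\ge3L^2$, and suppose that with probability at least $1-\zeta$,
$$
\hat D^2+\frac{\mathcal E_T}T+\frac1\varrho\sqrt{\frac{2S}T}\le D^2.\tag{4}
$$
Then the variant satisfies (3) with an additional term $\zeta H$.

For fixed $S$ and $\varrho$, (1) reads $O(D/\sqrt M)$ in this notation. Theorem 3.3 gives $\tilde O(D^2/\sqrt M)+\zeta H$ when tasks are numerous. The next result explains why $D^*$ alone cannot be expected to control an efficient learner.

**Proposition 2 (Computational barrier).** Suppose a polynomial-time learner, returning efficiently executable policies, guarantees $\bar R_0\le\mathrm{poly}(S,H,M)\,T^{-c}$ for some $c>0$ whenever $A=2$, $p=0$, $M\ge3L^2$ and $D^*=0$. Then parities with uniform examples and label noise $1/4$ can be learned in randomized polynomial time.

### 3.5 Dynamic regret and task-relatedness

**Corollary 1.** Let $M\ge3L^2$. Suppose some fixed sequence of stationary policies $\psi_1,\dots,\psi_T$ satisfies
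$$
\frac1T\sum_tF_t(\psi_t)\le D^2,\qquad \sum_{t=2}^T\sum_s\mathrm{TV}\big(\psi_t(\cdot|s),\psi_{t-1}(\cdot|s)\big)\le\mathcal P .
$$
A learner given $D$ and $\mathcal P$ attains (3) with $S$ replaced by $S+\mathcal P$.

## 4 Conclusion and future directions

Meta-SRL can adapt to the true similarity of optimal policies without recovering those policies. The optimal dependence on that similarity changes from linear to quadratic as the number of tasks grows.

We have not closed the gap between the two regimes, and we have not optimized the dependence on $H$ and $p$. Adaptation to an unknown $D$ is also left open. Our guarantees concern the signed averages of Definition 1, and they do not assert feasibility in each individual task.

# Appendix

Appendix A discusses earlier work. Appendix B analyzes the price scheme and proves Proposition 1. Appendix C proves Lemma 1, and Appendix D derives the task-averaged upper bounds. Appendices E and F contain the statistical and computational lower bounds.

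## A Related work

**Meta-safe reinforcement learning.** The problem, the criteria and the similarity measures are due to Khattar et al. (2023). Their Corollary 1 states a rate involving $M^{-3/4}$ for adaptive step sizes. After normalization, the bound minimized in its proof contains a term $c_3^t/\sqrt M$ per task that is missing from the conclusion. We therefore compare with their Theorem 3.2. Abdeen et al. (2026) use a similar framework for power-grid restoration.

Xu and Zhu (2024, 2025) control one-step adaptation through a variance-type measure of the optimal policies. This is the closest precedent we know for a quadratic dependence. It concerns a fixed task distribution and exact task information, and gives no rate in the number of within-task samples. Ni and Kamgarpour (2026) obtain safe exploration and matching test-time sample bounds in terms of a covering complexity of the task distribution, under a simultaneous Slater condition. Yuan et al. (2025) study safety by policy masking under Markovian task transitions. These three works on safety pursue stronger notions than TACV, in different models.

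**Online meta-learning.** Online learning of within-task upper bounds was developed by Khodak et al. (2019). The difficulty of unobserved optima also arises for bandits (Khodak et al., 2023). Algorithm 1 avoids it by scoring each initialization by its performance after adaptation.

**Single-task CMDPs.** Vaswani et al. (2022) give near-minimax sample complexities with a generative model. With exact evaluation and a Slater condition, rates faster than $M^{-1/2}$ are known (Liu et al., 2021).

**Techniques.** Scenarios come from Ng and Jordan (2000), and backward policy construction from Bagnell et al. (2003). Our comparison step is a form of proportional imitation (Schlag, 1998). The use of noisy samples to obtain prescribed selection probabilities is central to Dughmi et al. (2017). The doubling of the constraint weight is inspired by the exponential potential of Sinha and Vaze (2024). Corollary 1 uses a fixed-share prior (Herbster and Warmuth, 1998). Proposition 2 adapts the encoding of parities in changing transitions by Abbasi-Yadkori et al. (2013).

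## B The price scheme and the proof in Section 2

We use the standard bound for exponential weights (Cesa-Bianchi and Lugosi, 2006, Chapter 2). Suppose there are at most $N$ rounds, and the gains in each round lie in an interval of length $b$. With prior $\mu_0$ and rate $\eta$, the regret to expert $f$ is at most $\eta^{-1}\ln(1/\mu_0(f))+\eta Nb^2/8$ on every gain sequence. Consequently, against any distribution on experts with $\mathbb E\ln(1/\mu_0(f))\le C$,
$$
\text{the regret of Hedge}(C,b)\text{ is at most }b\sqrt{NC/2}.\tag{5}
$$

**Lemma 2.** Run the price scheme for $N\le MT$ rounds with $B\ge2B_0+4H\sqrt{NL}$, where $B_0\ge0$. Let $r_k,g_{k,i}\in[-H,H]$, and suppose every epoch $I$ satisfies
$$
\sum_{k\in I}\Big(w_{k,0}r_k+\sum_{i\ge1}w_{k,i}g_{k,i}\Big)\le B_0.\tag{6}
$$
Then $\sum_{k\le N}r_k\le B$, and $\sum_{k\le N}g_{k,i}\le3B\log_2(2N)$ for every $i\ge1$.

*Proof.* Let $I$ be epoch $j$. Undoing the rounding changes the left side of (6) by at most $N(p+1)\delta H\le H$. Apply (5) to $q_k$ and use $L\ge\max\{1,\ln(p+1)\}$. This gives
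$$
2^{-j}\sum_{k\in I}r_k+\max_{0\le i\le p}\sum_{k\in I}g_{k,i}\le2B_0+2H+H\sqrt{2N\ln(p+1)}\le B.
$$
Let $j^*$ be the last epoch. For $j<j^*$ the maximum is at least $2B$, so $\sum_Ir_k\le-2^jB$. For $j=j^*$ the maximum is nonnegative, so $\sum_Ir_k\le2^{j^*}B$. Adding these inequalities gives $\sum_kr_k\le B$.

If $j^*\ge1$, epoch $j^*-1$ shows that $2^{j^*-1}B\le NH$. Since $B\ge4H$, there are at most $\log_2(2N)$ epochs. Each contributes at most $2B+H\le3B$ to $\sum_kg_{k,i}$. ∎

The scheme does not need to observe $r_k$.

*Proof of Proposition 1.* Use $K=\lfloor M/(L+1)\rfloor$ rounds per task, $N=KT$ and $B=6H\sqrt{NL}$. In round $k$, perform $L$ steps of policy iteration for the reward priced by $w_k$. Each step contracts the sup-norm distance to the optimal value function by $\gamma$. The resulting policy $\pi_k$ is therefore $\delta H$-optimal for that reward. One further critic call gives $g_{k,i}=J_{t,i}(\pi_k)-d_{t,i}$.

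Put $r_k=J_{t,0}(\pi_t^*)-J_{t,0}(\pi_k)$. Since $\pi_t^*$ is feasible, each summand in (6) is at most $\delta H$, so (6) holds with $B_0=H$. Return $\pi_k$ for a uniformly random round of the task. Lemma 2 gives $\bar R_i\le3B\log_2(2N)/N=\tilde O(H^2/\sqrt{MT})$. ∎

## C Proof of the within-task bound

### C.1 A single state

**Lemma 3.** Let $\theta,\bar Q\in\mathbb R^A$ be fixed, with $\|\bar Q-\theta\|_\infty\le\tau$. Let $\tilde Q$ be a random vector with mean $\theta$ and entries in an interval of length $H$, such that
$$
\Pr\big(|\tilde Q(a)-\theta(a)|>\tau\sqrt K\big)\le2e^{-\iota}\quad\text{for every }a.
$$
Let $\phi,\pi^*$ be distributions on actions, and put $h^2=\sum_a(\sqrt{\pi^*(a)}-\sqrt{\phi(a)})^2$. Draw $a,b\sim\phi$ independently of each other and of $\tilde Q$. Then the distribution $\pi$ produced by steps 2–4 of ADAPT satisfies
$$
\mathbb E\langle\theta,\pi^*-\pi\rangle\le10\tau\min\{h,\sqrt Kh^2\}+2He^{-\iota}.
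$$

*Proof.* Put $v(a)=\theta(\chi(a))$. If $\chi(a)\ne a$, then
$$
\theta(a)\le\bar Q(a)+\tau<\bar Q(a^\circ)-\tau\le\theta(a^\circ).
$$
Thus $v\ge\theta$. All entries of $v$ lie in $[\bar Q(a^\circ)-3\tau,\bar Q(a^\circ)+\tau]$, an interval of length $4\tau$.

Condition on $a,b$. By construction,
$$
\langle\theta,\pi\rangle=\frac{v(a)+v(b)}2+z\,\frac{v(a)-v(b)}2.
$$
Before clipping, $z$ has mean $(v(a)-v(b))/\beta$ and absolute value at most $H/\beta$. Since $\beta\ge4\tau+2\tau\sqrt K$, clipping occurs with probability at most $4e^{-\iota}$. It changes the expectation of $\langle\theta,\pi\rangle$ by at most $4e^{-\iota}(H/\beta)(2\tau)\le2He^{-\iota}$. Averaging over $a,b$ gives
$$
\mathbb E\langle\theta,\pi\rangle\ge\langle v,\phi\rangle+\frac{\operatorname{Var}_\phi(v)}\beta-2He^{-\iota}.\tag{7}
$$

We now bound $\langle v,\pi^*-\phi\rangle$ in two ways. First, it is at most $4\tau\,\mathrm{TV}(\pi^*,\phi)\le4\tau h$. Second, put $u=v-\langle v,\phi\rangle$, so that $|u|\le4\tau$. Then
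$$
\begin{aligned}
\langle v,\pi^*-\phi\rangle
&=\sum_a\big(\sqrt{\pi^*}-\sqrt\phi\big)^2u+2\sum_a\big(\sqrt{\pi^*}-\sqrt\phi\big)\sqrt\phi\,u\\
&\le4\tau h^2+2h\sqrt{\operatorname{Var}_\phi(v)}
\ \le\ (4\tau+\beta)h^2+\frac{\operatorname{Var}_\phi(v)}\beta .
\end{aligned}
$$
Combine each bound with (7), using $\langle\theta,\pi^*\rangle\le\langle v,\pi^*\rangle$ and $4\tau+\beta\le10\tau\sqrt K$. ∎

### C.2 Proof of Lemma 1

Fix $w\in W$ and let $\pi=\mathrm{ADAPT}(f,w)$. Let $\nu_l$ be the state distribution at stage $l$ under $\pi_t^*$, and put $\theta_{l,s}=Q_l^w(s,\cdot\,;\pi)$. The performance difference identity (Kakade and Langford, 2002) reads
$$
J^w_t(\pi_t^*)-J_t^w(\pi)=\sum_{l<L}\gamma^l\sum_s\nu_l(s)\,\langle\theta_{l,s},\pi_t^*(\cdot|s)-\pi_l(\cdot|s)\rangle.\tag{8}
$$

The policies at stages after $l$ depend only on the batches and table entries of those stages. Given these, the stage-$l$ pilot and comparison averages are averages of independent unbiased estimates of $\theta_{l,s}$. Let $E_{l,s}$ be the event that the pilot average differs from $\theta_{l,s}$ by more than $\tau$ in some coordinate. Hoeffding's inequality gives $\Pr(E_{l,s})\le2Ae^{-\iota}$. Since $\lfloor m/K\rfloor\ge m/(2K)$, it also gives the tail bound on $\tilde Q$ required in Lemma 3.

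Condition on all pilot batches, and on the comparison batches and table entries of stages after $l$. This fixes $\theta_{l,s}$, $\bar Q$ and $E_{l,s}$. The pair $f(l,s)$ and the stage-$l$ comparison batch keep their original independent laws. Outside $E_{l,s}$, Lemma 3 applies. On $E_{l,s}$, the inner product in (8) is at most $H$.

Let $h(s)$ be the distance of Lemma 3 at state $s$. Since $\sum_l\gamma^l\nu_l\le H\nu_t^*$, the expectation of (8) given the pilot is at most
$$
10H\tau\,\mathbb E_{s\sim\nu_t^*}\min\{h(s),\sqrt Kh(s)^2\}+Z(w),
$$
where
$$
Z(w)=\sum_{l<L}\gamma^l\sum_s\nu_l(s)\big(2He^{-\iota}+H\Pr(E_{l,s}\mid\text{pilot})\big).
$$
The first term is at most $U_t(\phi)$ by Jensen's inequality, and $\mathbb EZ(w)\le4AH^2e^{-\iota}$. Set $Z_t=\sum_{w\in W}Z(w)$. As $|W|\le\delta^{-(p+1)}$, the choice of $\iota$ gives $\mathbb EZ_t\le\delta^2H$. ∎

## D Proofs of the task-averaged upper bounds

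### D.1 Proof of Theorem 3.1

Let $\phi$ attain $D^*$. Then $T^{-1}\sum_th_t(\phi)^2\le D^2$, so by Cauchy–Schwarz,
$$
K\sum_tU_t(\phi)\le10NH\tau\min\{D,\sqrt KD^2\}.\tag{9}
$$
Below, $t$ denotes the task containing round $k$.

**Concentration.** Let $\mathcal F_k$ be generated by everything drawn before the comparison batches of round $k$, including the current pilot. Put $Y_k=\mathbb E_{f\sim\phi}\,y_k(f)$, averaging over $f$ only. The price $w_k$ is $\mathcal F_k$-measurable. Lemma 1 holds for all prices simultaneously, so
$$
J_t^{w_k}(\pi_t^*)-\mathbb E[Y_k\mid\mathcal F_k]\le U_t(\phi)+Z_t.\tag{10}
$$
By Markov's inequality, $K\sum_tZ_t\le H$ except with probability at most $N\delta^2\le\delta$.

Each $Y_k$ lies in an $\mathcal F_k$-measurable interval of length $H$. Apply the Azuma–Hoeffding inequality and a union bound over the at most $N^2$ intervals of rounds. Except with probability at most $N^2\delta^4\le\delta$, every interval $I$ satisfies
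$$
\sum_{k\in I}\big(\mathbb E[Y_k\mid\mathcal F_k]-Y_k\big)\le H\sqrt{2N\ln(1/\delta)}.\tag{11}
$$
Let $\mathcal G$ be the event that both conclusions hold.

**One epoch.** There are $A^{2SL}\le e^{2\Gamma}$ tables. By (5), every epoch $I$ satisfies
$$
\sum_{k\in I}\Big(Y_k-\sum_f\mu_k(f)y_k(f)\Big)\le H\sqrt{N\Gamma}.\tag{12}
$$
Define $r_k=J^L_{t,0}(\pi_t^*)-\sum_f\mu_k(f)J^L_{t,0}(\pi_{k,f};\omega_k)$. Because $J^L_{t,i}(\pi_t^*)\le d_{t,i}$,
$$
w_{k,0}r_k+\sum_{i\ge1}w_{k,i}g_{k,i}\le J_t^{w_k}(\pi_t^*)-\sum_f\mu_k(f)y_k(f).
$$
Sum this over $I$ and apply (9)–(12), recalling that $U_t,Z_t\ge0$ and $\Gamma\ge L\ge\ln(1/\delta)\ge1$. On $\mathcal G$, condition (6) holds with
$$
B_0=10NH\tau\min\{D,\sqrt KD^2\}+4H\sqrt{N\Gamma}.
$$
The budget (2) is at least $2B_0+4H\sqrt{NL}$, so Lemma 2 applies on $\mathcal G$.

**Expectations.** Both $\mu_k$ and the policies $\pi_{k,f}$ are determined before $\omega_k$ is drawn. By unbiasedness and the truncation bound,
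$$
\bar R_0\le\frac1N\,\mathbb E\sum_kr_k+\delta H,\qquad \bar R_i\le\frac1N\,\mathbb E\sum_kg_{k,i}+\delta H.
$$
Outside $\mathcal G$ each sum is at most $NH$. Since $3\delta H\le H/N\le B/N$, we obtain
$$
\max_i\bar R_i\le\frac{4B}N\log_2(2N)\le\tilde O\big(H^2\sqrt{p+1}\big)\,\Psi,\qquad
\Psi=\frac{\min\{D,\sqrt KD^2\}}{\sqrt m}+\sqrt{\frac S{KT}} .
$$

**The choice of $K$.** If $T\le Sm$ or $D=0$, then $K=m$ and $\Psi\le(D+\sqrt{S/T})/\sqrt m$. Otherwise put $K^*=D^{-2}\sqrt{Sm/T}$. Then $\sqrt K\le1+\sqrt{K^*}$ and $K^{-1/2}\le m^{-1/2}+(K^*)^{-1/2}$, so
$$
\Psi\le\frac1{\sqrt m}\Big[D^2+2D(Sm/T)^{1/4}+\sqrt{S/T}\Big].
$$
In this case $Sm/T<1$. Both cases give (3), because $M/(6L^2)\le m\le M$. ∎

### D.2 Proof of Theorem 3.3

On $X_\varrho$, each $\hat F_t$ is convex and its gradient has Euclidean norm at most $1/\varrho$. The diameter of $X_\varrho$ is at most $\sqrt{2S}$. The regret of projected gradient descent with the stated step size is therefore at most $\sqrt{2ST}/\varrho$ (Zinkevich, 2003). On the event (4),
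$$
\sum_th_t(\phi_t)^2\le\sum_tF_t(\phi_t)\le T\hat D^2+\mathcal E_T+\sqrt{2ST}/\varrho\le TD^2.
$$
Thus (9) holds on that event with $\phi_t$ in place of $\phi$.

The policy $\phi_t$ is independent of the samples of task $t$, so Lemma 1 applies conditionally on earlier tasks. Repeat Appendix D.1 with $Y_k=y_k(f_k)$, leaving $f_k$ out of $\mathcal F_k$. Inequalities (10) and (11) hold as before, and the left side of (12) is zero. Failure of (4) adds at most $\zeta H$. ∎

### D.3 Proof of Corollary 1

Use sequences of tables $(f_1,\dots,f_T)$ as experts, where $f_t$ is used in task $t$. Under the prior, the $2SL$ entries are independent Markov chains. Each starts uniformly and is redrawn uniformly with probability $1/T$ at each task boundary. Since $(1-1/T)^{T-1}\ge1/e$, a sequence with $n$ entry changes has
$$
\ln(1/\mu_0)\le2SL\ln(eA)+n\ln(AT).
$$
For the comparator, let the entries evolve independently, using a maximal coupling of $\psi_{t-1}(\cdot|s)$ and $\psi_t(\cdot|s)$ at each boundary. Then $f_t\sim\psi_t$ and $\mathbb En\le2L\mathcal P$. By (5), inequality (12) holds with $Y_k=\mathbb E_{f\sim\psi_t}y_k(f)$ and $\Gamma=(S+\mathcal P)L\ln(eAT)$.

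Inequalities (9)–(11) hold with $\psi_t$ in place of $\phi$. The rest of Appendix D.1 applies with $S+\mathcal P$ in place of $S$ in the choices of $K$ and $B$. ∎

## E Proof of Theorem 3.2

It suffices to obtain each of the three terms on a separate family of task sequences. In each family, the signs $\sigma_1,\sigma_2,\dots$ are independent and uniform on $\{\pm1\}$. They are drawn before learning begins.

**Common construction.** There are $S-2$ start states, with zero reward, and two absorbing states $\oplus$ and $\ominus$. Action $0$ earns $1$ at $\oplus$ and $1/2$ at $\ominus$. Other actions earn nothing there.

From a start state $s$, action $0$ leads to $\oplus$ with probability $1/2$, and action $1$ does so with probability $1/2+b(s)$. All remaining transitions from start states lead to $\ominus$. Biases $b(s)$, costs and thresholds are zero unless specified below.

Let $x(s)$ be the probability of action $1$ at start state $s$, and put $G=\gamma H/2\ge1/2$. Then
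$$
J_0(\pi)\le G\Big(\frac32+\sum_s\rho(s)b(s)x(s)\Big).\tag{13}
$$
Equality holds exactly when $\pi$ almost surely starts with action $0$ or $1$ and plays action $0$ afterwards.

**Testing bound.** Suppose the data depend on a uniform sign $\sigma$ only through at most $n$ independent Bernoulli draws with mean $r+\sigma\epsilon\in[\frac14,\frac34]$, where $0\le\epsilon\le1/(8\sqrt n)$. The relative entropy between the two laws is at most $n(2\epsilon)^2/(3/16)\le1/3$. By Pinsker's inequality their total variation distance is at most $1/2$. Hence every randomized statistic $x\in[0,1]$ satisfies
$$
\mathbb E|x-\mathbf 1\{\sigma=1\}|\ge\tfrac14,\qquad \mathbb E|x-\mathbf 1\{\sigma=-1\}|\ge\tfrac14.\tag{14}
$$

### E.1 The term $D^2/\sqrt M$

Take $\rho(s_1)=1-D^2$ and $\rho(s_2)=D^2$. In task $t$, let $b(s_1)=-1/4$ and $b(s_2)=\sigma_t/(8\sqrt M)$. Among visited states, the optimal action varies only at $s_2$, so $D^{*2}\le D^2\ln2$. By (13) and (14), the average of $\bar R_0$ over the signs is at least $GD^2/(32\sqrt M)$.

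### E.2 The term $\sqrt{S/(MT)}$

Split the tasks into $S-2$ consecutive blocks of length at most $n=\lceil T/(S-2)\rceil\le4T/S$. Tasks in block $j$ start at $s_j$ and have $b(s_j)=\sigma_j/(8\sqrt{Mn})$. A single policy is optimal for all tasks, and $D^*=0$. At most $Mn$ draws depend on $\sigma_j$. The average of $\bar R_0$ is therefore at least
$$
\frac G{32\sqrt{Mn}}\ge\frac G{64}\sqrt{\frac S{MT}}.
$$

### E.3 The middle term

We may assume $D\ge1/\sqrt{MT}$, since otherwise the term of Appendix E.2 dominates the middle term.

**The tasks.** Put $n=\lceil D^{-1}\sqrt{T/M}\rceil\le T$. Split the tasks into $J=\lceil T/n\rceil$ consecutive blocks of length at most $n$. Define
$$
\Delta=\min\Big\{\frac1{\sqrt J},\frac1{D\sqrt{Mn}}\Big\},\qquad
\lambda_0=\frac12,\qquad \lambda_j=\lambda_{j-1}+\sigma_j\Delta\,\lambda_{j-1}(1-\lambda_{j-1}).
$$
The sequence $(\lambda_j)$ is a martingale in $(0,1)$, and
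$$
\mathbb E\,\lambda_j(1-\lambda_j)=\tfrac14-\operatorname{Var}\lambda_j\ge\tfrac14-J\Delta^2/16\ge\tfrac3{16}.\tag{15}
$$

Let $\alpha=D^2/4$, $\rho(s_1)=1-\alpha$ and $\rho(s_2)=\alpha$. For the first constraint, action $1$ costs $D$ at $s_1$ and $1$ at $s_2$. The threshold is $((1-\alpha)D+\alpha)/2$. In block $j$, set
$$
b(s_1)=D\lambda_j/4,\qquad b(s_2)=\lambda_{j-1}/4.
$$

**Optimal policies.** Writing $x_i=x(s_i)$, the violation is
$$
g=(1-\alpha)D\,(x_1-\tfrac12)+\alpha\,(x_2-\tfrac12).
$$
Up to a constant independent of the policy, the right side of (13) equals
$$
\frac G4\big[\lambda_jg-\alpha(\lambda_j-\lambda_{j-1})x_2\big].
$$
Its unique feasible maximizer has $g=0$ and $x_2^*=\mathbf 1\{\sigma_j=-1\}$. This point is a valid policy, because
$$
|x_1^*-\tfrac12|=\frac{\alpha}{2(1-\alpha)D}\le\frac D6 .
$$
Compare with the policy that is uniform on $\{0,1\}$ at the start states and plays action $0$ elsewhere. This gives $D^{*2}\le4(D/6)^2+\alpha\ln2\le D^2$.

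**Loss in one task.** For a task $t$ in block $j$, let $\mathrm{gap}_t$, $g_t$ and $x_{t,2}$ refer to the returned policy. The expression above implies
$$
\frac4G\,\mathrm{gap}_t+\lambda_jg_t\ge\alpha\,|\lambda_j-\lambda_{j-1}|\,|x_{t,2}-x_2^*|.
$$
Condition on $\sigma_1,\dots,\sigma_{j-1}$. The data seen so far depend on $\sigma_j$ only through at most $Mn$ draws at $(s_1,1)$, for which $\epsilon\le D\Delta/16\le1/(8\sqrt{Mn})$. By (14) and (15),
$$
\mathbb E\Big[\frac4G\,\mathrm{gap}_t+\lambda_jg_t\Big]\ge\frac{3\alpha\Delta}{64}.
$$

**Averaging over tasks.** The signs after block $j$ are independent of $g_t$ and $\sigma_1,\dots,\sigma_j$ jointly. The martingale property therefore gives $\mathbb E[\lambda_jg_t]=\mathbb E[\lambda_Jg_t]$. Averaging over $t$,
$$
\mathbb E_\sigma\Big[\frac4G\bar R_0+\lambda_J\bar R_1\Big]\ge\frac{3D^2\Delta}{256}.
$$
Both coefficients are positive and their sum is at most $9$. Some sign sequence thus has $\max\{\bar R_0,\bar R_1\}\ge D^2\Delta/768$.

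If $T\le D^2M$, then $n=1$ and $D^2\Delta=D/\sqrt M$. Otherwise both $J$ and $D^2Mn$ are at most $2D\sqrt{MT}$, and
$$
D^2\Delta\ge\frac D{\sqrt{2M}}\Big(\frac{D^2M}T\Big)^{1/4}.
$$
This gives the middle term and completes the proof. ∎

## F Proof of Proposition 2

Let $\kappa\in\mathbb F_2^n$ be the unknown parity, with $n$ large. We are given examples $(x_t,z_t)$, where $x_t$ is uniform and $z_t$ is $y_t=\langle\kappa,x_t\rangle$ flipped independently with probability $1/4$. Set $\gamma=1-1/n$, $M=n^3$ and $\Delta=1/(10M)$. For $T$ polynomial in $n$, we have $M\ge3L^2$ once $n$ is large.

**The tasks.** Task $t$ has states $(i,b)$ for $1\le i\le n+1$ and $b\in\mathbb F_2$, each with reward $1/2$. It also has the states $\oplus,\ominus$ of Appendix E. It starts at $(1,0)$.

For $i\le n$, action $a$ moves from $(i,b)$ to $(i+1,b+ax_{t,i})$. From $(n+1,0)$ the process reaches $\oplus$ with probability $1/2$. From $(n+1,1)$ it does so with probability $1/2+(2y_t-1)\Delta$. Otherwise it moves to $\ominus$. Finally, with $\kappa_{n+1}=0$, any action $a\ne\kappa_i$ at $(i,b)$ is diverted to $\ominus$ with probability $2^{-n}$.

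For every policy,
$$
J_0(\pi)\le H/2+(\gamma^{n+1}H/2)\Pr(\text{reach }\oplus),
$$
with equality exactly when it plays action $0$ in the absorbing states. Playing $\kappa_i$ at $(i,b)$ and action $0$ afterwards is thus uniquely optimal on visited states, so $D^*=0$.

Let $\hat y_t$ be the final bit $b$ obtained by running $\hat\pi_t$ without diversions. Diversions only lower the probability of reaching $\oplus$, and $\gamma^{n+1}H/2\ge1$. Hence
$$
\bar R_0\ge\frac\Delta T\sum_t\Pr(\hat y_t\ne y_t).\tag{16}
$$

**Simulating the data.** Omitting the diversions changes the law of all the data by at most $2SMT\,2^{-n}$ in total variation. The only remaining unknown is the law $\mathsf P_{y_t}$ of the $2M$ draws at $(n+1,1)$. The likelihood ratio of $\mathsf P_0$ and $\mathsf P_1$, in either order, is at most
$$
\Big(\frac{1+2\Delta}{1-2\Delta}\Big)^{2M}\le3.
$$
So $\mathsf Q_z=(3\mathsf P_z-\mathsf P_{1-z})/2$ is a probability distribution, and $\frac34\mathsf Q_y+\frac14\mathsf Q_{1-y}=\mathsf P_y$. Drawing from $\mathsf Q_{z_t}$ therefore reproduces the required law. This takes polynomial time, to exponential accuracy, because $\mathsf Q_z$ is exchangeable and has explicit probabilities for the number of successes.

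**Recovering the parity.** By (16) and the assumed guarantee, some polynomial $T\ge2n$ makes the average error probability of $\hat y_t$ at most $n^{-2}$. Choose $2n$ distinct tasks uniformly at random. With probability $1-O(1/n)$, all their labels $\hat y_t$ are correct and their vectors $x_t$ span $\mathbb F_2^n$. Gaussian elimination then returns $\kappa$. ∎
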